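# L₁ Multiple Rotation Averaging on Every Graph: Recovery from Within 90° with 41% Outliers in Each Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Weiszfeld algorithm provably finds the $L_1$ mean of rotations lying in a ball of radius less than $\pi/2$. This paper proves a counterpart for multiple rotation averaging, valid on every connected graph. An adversary may choose the positions and values of the outliers, provided that they make up at most a fraction $\sqrt2-1\approx 0.414$ of each cut. If the other measurements are exact, then the true rotations are the unique global minimum of the geodesic $L_1$ cost, up to a common rotation, and there is no other stationary point at distance less than $\pi/2$. For the latter statement, neither $\sqrt2-1$ nor $\pi/2$ can be increased. A new iteration with closed-form updates converges linearly to this minimum from any initial estimate whose errors are at most a known $\rho<\pi/2$. With noisy inliers, its error is bounded by a multiple of the inlier noise that does not depend on the graph. Such a bound at $\rho=\pi/2$ would give a constant-factor approximation for Min-UnCut. Without an initial estimate, we obtain polynomial-time recovery of $n$ rotations under small inlier noise, for an outlier fraction of order $1/\sqrt{\log n}$ in each cut.

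**Index Terms**—Rotation averaging, $L_1$ optimization, Weiszfeld algorithm, adversarial outliers, synchronization.

## 1 Introduction / Literature Review

This paper gives a simple, provably convergent algorithm for $L_1$ multiple rotation averaging with adversarial outliers. Each edge $e=(i,j)$ of a graph carries a measurement $\mathtt R_e$ of a relative rotation $\mathtt R_j\mathtt R_i^{-1}$. One estimates the rotations $\mathtt R_i$ by minimizing

$$C_1(\mathtt S)=\sum_{e=(i,j)} d(\mathtt R_e\mathtt S_i,\mathtt S_j), \tag{1}$$

where $d$ is the angle metric on $\mathrm{SO}(3)$.

Aftab, Hartley and Trumpf [1], extending [11], showed that the Weiszfeld iteration solves single rotation averaging inside a ball of radius less than $\pi/2$. They attacked (1) by applying that iteration at each vertex in turn. It performed well, but they could give no guarantee. This leaves three questions. How many outliers does (1) tolerate? Does the radius $\pi/2$ still mean something when many rotations are coupled through a poorly connected graph? Can the global minimum be found by an algorithm of comparable simplicity?

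We measure contamination by the largest fraction $\alpha$ of outliers in a cut of the graph. At $\alpha=1/2$ the data need no longer determine the rotations. The answers involve the function

$$\alpha^*(\rho)=\frac{\cos(\rho/2)}{1+\cos(\rho/2)}, \tag{2}$$

which decreases from $1/2$ at $\rho=0$ to $\sqrt2-1$ at $\rho=\pi/2$.

1. With exact inliers and $\alpha<8/(8+\pi^2)\approx0.448$, the truth is the unique global minimum of (1), up to a common rotation (Theorem 3.2).
2. With exact inliers, $\rho<\pi/2$ and $\alpha<\alpha^*(\rho)$, there is no other stationary point within distance $\rho$ of the truth (Theorem 3.3). False local minima occur on some graphs as soon as $\alpha>\alpha^*(\rho)$ or $\rho>\pi/2$ (Theorem 3.4).
3. Our main result is an algorithm for the whole range $\rho<\pi/2$, $\alpha<\alpha^*(\rho)$. Given an estimate within $\rho$ of the truth, it recovers the rotations with error proportional to the inlier noise (Theorem 4.5). The constant depends only on $\rho$ and $\alpha$.
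4. Any such guarantee at $\rho=\pi/2$ would approximate Min-UnCut within a constant factor (Theorem 6.9). If $\alpha\le c_0/\sqrt{\log n}$ and the inlier noise is small, an initial estimate can be computed in polynomial time (Theorem 6.10).

Earlier guarantees depend on the structure of the graph. For the chordal $L_2$ cost, convex relaxations are tight when the residuals are small relative to the connectivity [8], [6]. Local convexity of geodesic costs also depends on connectivity [23]. Reweighted least squares methods [5] are widely used against outliers, but come without a global guarantee. Wang and Singer [22] and Liu, Li and So [17] prove exact recovery on complete or Erdős–Rényi graphs, with randomly placed and uniformly distributed outliers. Lerman and Shi [16] allow adversarial outliers and need no initial estimate, but require most of the short cycles through each edge to be otherwise uncorrupted.

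The closest work is that of Maunu and Lerman [20]. Their depth descent algorithm starts in a ball about the truth and tolerates a fraction below $1/8$ of adversarial outliers at each vertex, on graphs satisfying a well-connectedness condition. They raise the questions of other assumptions on the graph and of the adversarial robustness of $L_1$ methods. Our hypotheses and theirs are not comparable in general. On the complete graph ours allow a fraction $0.207$ at each vertex, and they also apply to graphs with no expansion and no short cycles. To our knowledge, no earlier algorithm for $\mathrm{SO}(3)$ was shown to tolerate a constant fraction of outliers in each cut of an arbitrary graph, even from an initial estimate of fixed accuracy.

For the two-element group, our cut condition is the stability condition of Bilu and Linial [3]. Theorem 6.10 adapts the argument of Makarychev, Makarychev and Vijayaraghavan [18] for that case. The main algorithm rests on a different idea, explained in section 4.2.

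## 2 $L_1$ Multiple Rotation Averaging

### 2.1 Measurements and errors

Let $(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed, loops are not, and each edge has a fixed orientation. Let $\lambda\ge1$ be the edge connectivity, and put $\Delta=\sum_i\deg(i)^2$.

The distance $d(\mathtt R,\mathtt S)\in[0,\pi]$ is the angle of $\mathtt R\mathtt S^{-1}$, and is bi-invariant. The true rotations are $\mathtt R_1,\dots,\mathtt R_n$. An unknown set $B\subset E$ of *outliers* carries arbitrary rotations as measurements. The other edges are *inliers*, and their total noise is

$$\nu=\sum_{e=(i,j)\notin B}d(\mathtt R_e\mathtt R_i,\mathtt R_j).$$

The error of an estimate $\mathtt S=(\mathtt S_i)$ is measured on all edges:

$$\operatorname{Err}(\mathtt S)=\sum_{e=(i,j)}d(\mathtt S_j\mathtt S_i^{-1},\mathtt R_j\mathtt R_i^{-1})=\sum_{e=(i,j)}d(\mathtt R_i^{-1}\mathtt S_i,\mathtt R_j^{-1}\mathtt S_j). \tag{3}$$

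Both quantities are unchanged by a *change of gauge* $\mathtt R_i\mapsto\mathtt R_i\mathtt Q$. We say that $\mathtt S$ is *within $\rho$ of the truth* if, for some $\mathtt Q$, we have $d(\mathtt S_i,\mathtt R_i\mathtt Q)\le\rho$ for all $i$. Each vertex is joined to vertex 1 by $\lambda$ edge-disjoint paths. Taking $\mathtt Q=\mathtt R_1^{-1}\mathtt S_1$ therefore shows that

$$\mathtt S\text{ is within }\operatorname{Err}(\mathtt S)/\lambda\text{ of the truth.} \tag{4}$$

### 2.2 The cut condition

For $U\subset V$, let $\partial U$ be the set of edges with exactly one end in $U$. The set $B$ is *$\alpha$-thin* if

$$|B\cap\partial U|\le\alpha\,|\partial U|\qquad\text{for all }U\subset V. \tag{5}$$

On the complete graph this holds if at most a fraction $\alpha/2$ of the edges at each vertex are outliers. On any graph with $\lambda$ at least a large multiple of $\log n$, it holds with high probability for independent outliers at a fixed rate below $\alpha$ [13]. No randomness is assumed in this paper.

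The value $\alpha=1/2$ cannot be reached. Join two large cliques by two edges carrying slightly inconsistent measurements. Either edge may be the outlier, and no method can tell which.

**Lemma 2.1.** *Let $B$ be $\alpha$-thin. Let $\tau(i,j)$ be a non-negative combination of cut semimetrics $|1_U(i)-1_U(j)|$. Then*

$$\sum_{(i,j)\in B}\tau(i,j)\le\alpha\sum_{(i,j)\in E}\tau(i,j).$$

*In particular, this holds for distances between points of a Euclidean space, and for angles between unit vectors.*

*Proof:* Add the inequalities (5) with the given coefficients. Euclidean distance is proportional to the measure of the hyperplanes separating two points. Angle is proportional to the measure of the separating hyperplanes through the origin; see [7]. □

### 2.3 Quaternions

We identify the quaternions with $\mathbb R^4$, with inner product $\langle p,q\rangle=\operatorname{Re}(\bar pq)$. We use the identities

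$$|pq|=|p||q|,\qquad\langle p,aq\rangle=\langle\bar ap,q\rangle,\qquad\langle p,pq\rangle=|p|^2\operatorname{Re}q. \tag{6}$$

For $q\ne0$, let $[q]$ be the rotation represented by $q/|q|$. For unit quaternions $p,q$ making an angle $\phi$ in $\mathbb R^4$,

$$d([p],[q])=2\min(\phi,\pi-\phi)\le\pi|p-q|. \tag{7}$$

See [12] for these facts, and [10] for the first use of quaternions in multiple rotation averaging.

Given $0<\rho<\pi/2$, we write throughout

$$c=\cos(\rho/2)>1/\sqrt2,\qquad\gamma=c-(1+c)\alpha .$$

Thus $\gamma>0$ exactly when $\alpha<\alpha^*(\rho)$. For quaternions $z=(z_i)$, put $\operatorname{TV}(z)=\sum_{(i,j)\in E}|z_j-z_i|$. If $B$ is $\alpha$-thin, lemma 2.1 gives

$$c\sum_{(i,j)\notin B}|z_j-z_i|-\sum_{(i,j)\in B}|z_j-z_i|\ \ge\ \gamma\operatorname{TV}(z). \tag{8}$$

## 3 Minima of the $L_1$ Cost

We first identify the global minimum.

**Theorem 3.2.** *Let $B$ be $\alpha$-thin with $\alpha<8/(8+\pi^2)$, and put $\kappa=\pi^2\alpha/(8(1-\alpha))<1$. Then for every $\mathtt S\in\mathrm{SO}(3)^n$,*

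$$C_1(\mathtt S)-C_1(\mathtt R)\ge\frac{1-\kappa}{1+\kappa}\operatorname{Err}(\mathtt S)-2\nu .$$

*In particular, if $\nu=0$, the truth is the unique global minimum up to gauge.*

The cost is Lipschitz but not differentiable. We call $\mathtt S$ *stationary* if zero lies in the convex hull of the limits of gradients of $C_1$ at points tending to $\mathtt S$. This is stationarity in the sense of Clarke, and every local minimum is stationary.

**Theorem 3.3.** *Let $\nu=0$ and $0<\rho<\pi/2$, and let $B$ be $\alpha$-thin with $\alpha<\alpha^*(\rho)$. Then every stationary point of $C_1$ within $\rho$ of the truth equals the truth up to gauge.*

Both bounds in this theorem are sharp.

**Theorem 3.4.**

1. *Let $0<\rho<\pi/2$ and $\alpha>\alpha^*(\rho)$. There is a simple graph, with $\nu=0$ and $\alpha$-thin outliers, on which $C_1$ has a local minimum $\mathtt S$ within $\rho$ of the truth with $\operatorname{Err}(\mathtt S)>0$. This minimum is strict up to gauge.*
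2. *For $\rho>\pi/2$, a local minimum within $\rho$ of the truth with positive error exists on a triangle with exact measurements.*

These three theorems are proved in appendices A.1–A.3.

## 4 The Averaging Algorithm

Theorem 3.3 does not by itself provide an algorithm. Its ball is centred on the unknown truth, and a descent method need not stay in it. Confining the iterates to distance $\rho$ from the initial estimate keeps them only within $2\rho$ of the truth.

Vertex-by-vertex averaging has a further difficulty, of the kind discussed in [20]. Take two triangles joined by an edge, with exact measurements. Starting from the truth, multiply the rotations of one triangle on the right by a small rotation. Each vertex then agrees with two of its at most three neighbours, so the sweep of [1] never moves.

### 4.1 Algorithm

The algorithm computes a quaternion correction $y_i$ to each initial rotation. The corrections need not have unit length. They range over the convex set

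$$K=\{q:\ |q|\le1,\ \operatorname{Re}q\ge c\}.$$

The nearest-point projection $P_K$ is explicit. It fixes $K$. It sends $q$ to $q/|q|$ if $|q|>1$ and $\operatorname{Re}q\ge c|q|$. In the remaining case, it sets the real part to $c$ and shortens the imaginary part, if necessary, to length $\sin(\rho/2)$.

**Algorithm 1.** *Given the measurements, an initial estimate $\mathtt S$, a radius $\rho<\pi/2$ and a number of sweeps $T$:*

1) **Initialization:** *For each $e=(i,j)$, choose a unit quaternion $b_e$ with $[b_e]=\mathtt S_j^{-1}\mathtt R_e\mathtt S_i$ and $\operatorname{Re}b_e\ge0$. Set $y_i^0=1$ and $\eta=\rho\sqrt{n/(8\Delta T)}$.*

2) **Sweep:** *For $t=0,\dots,T-1$, write $y=y^t$. On each edge compute*

$$s_e=y_j^{-1}b_e-y_i^{-1},\qquad u_e=s_e/|s_e|,$$

*with $u_e=0$ if $s_e=0$. Then at each vertex compute*

$$f_i=\sum_{e\text{ into }i}u_e-\sum_{e\text{ out of }i}u_e,\qquad g_i=\frac{y_if_i}{|y_i|^2},\qquad y_i^{t+1}=P_K(y_i+\eta g_i). \tag{9}$$

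3) **Output:** *Put $a_i=\frac1T\sum_{t=0}^{T-1}y_i^t$ and return $\widehat{\mathtt S}_i=\mathtt S_i[a_i]$.*

A sweep takes $O(m)$ operations. It involves no line search and no linear system.

### 4.2 Interpretation

As in the Weiszfeld algorithm, each residual is weighted by the reciprocal of its length, so each measurement exerts a unit force. However, $g$ is not obtained by differentiating a cost. It is designed so that the hyperplane through $y$ with normal $g$ has the truth on its positive side, up to noise.

Two choices achieve this. First, the forces are expressed in the frames of the initial estimate. Their misalignment then depends only on the initial error, wherever the iterate goes. Second, the residual uses the inverse $y_i^{-1}$ in place of the conjugate $\bar y_i$. The two agree on the unit sphere, but with the inverse the hyperplane passes through $y$ everywhere in $K^n$. This allows us to work on a convex set.

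### 4.3 Convergence theorem

**Theorem 4.5.** *Let $0<\rho<\pi/2$, let $\mathtt S$ be within $\rho$ of the truth, and let $B$ be $\alpha$-thin with $\alpha<\alpha^*(\rho)$. On every connected graph, and for all values of the outliers, the output of Algorithm 1 satisfies*

$$\operatorname{Err}(\widehat{\mathtt S})\le\frac{22\,\nu}{\gamma(\pi-2\rho)}+\frac{\pi\rho}{\gamma}\sqrt{\frac{n\Delta}{T}} . \tag{10}$$

The proof is given in section 5. Restarting the algorithm gives linear convergence.

**Corollary 4.6.** *Suppose also that $\nu=0$. Run Algorithm 1 repeatedly with $T=\lceil4\pi^2n\Delta/(\gamma\lambda)^2\rceil$, each time starting from the last output and halving the radius. After $h$ runs, the estimate is within $2^{-h}\rho$ of the truth.*

*If $\alpha\le\sqrt2-1$, this applies to every $\rho<\pi/2$, and the estimates converge, up to gauge, to the unique global minimum of $C_1$.*

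*Proof:* By (10) and (4), the first output is within $\rho/2$ of the truth. Decreasing $\rho$ only increases $\gamma$, so the same $T$ serves in later runs. Finally, $\sqrt2-1$ is smaller than both $\alpha^*(\rho)$ and $8/(8+\pi^2)$, so Theorem 3.2 applies. □

When the degrees are comparable to $\lambda$, each run takes $O(n^2/\gamma^2)$ sweeps.

## 5 Proof of Convergence

We prove Theorem 4.5. After a change of gauge, $d(\mathtt S_i,\mathtt R_i)\le\rho$ for all $i$. Let $x_i$ be the unit quaternion with $[x_i]=\mathtt S_i^{-1}\mathtt R_i$ and $\operatorname{Re}x_i\ge c$. Then $x_i\in K$.

**Outline 1.**

1) *On inliers, $b_e$ is close to $x_j\bar x_i$, including its sign.*
2) *At every $y\in K^n$, the direction $g$ points towards $x$, up to a noise term.*
3) *Consequently the iterates have small error on average.*
4) *The average of the iterates inherits this bound.*

### 5.1 Signs of the measurements

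**Lemma 5.7.** *For $e=(i,j)$, put $n_e=b_e-x_j\bar x_i$. Then $\sum_{e\notin B}|n_e|\le2\nu/(\pi-2\rho)$.*

*Proof:* Let $\theta=d(\mathtt R_e\mathtt R_i,\mathtt R_j)=d([b_e],[x_j\bar x_i])$. One of $\pm b_e$ makes the angle $\theta/2$ with $x_j\bar x_i$. If it is $b_e$, then $|n_e|\le\theta/2$.

Suppose it is $-b_e$. This quaternion makes an angle of at least $\pi/2$ with $1$, whereas $x_j\bar x_i$ makes an angle of at most $\rho$ with $1$. Hence $\theta\ge\pi-2\rho$, while $|n_e|\le2$.

In both cases $|n_e|\le2\theta/(\pi-2\rho)$. Sum over the inliers. □

### 5.2 The separating hyperplane

**Lemma 5.8.** *For every $y\in K^n$, the vector $g=(g_i)$ defined by (9) satisfies $\|g\|^2\le2\Delta$ and*

$$\langle g,x-y\rangle\ge\gamma\operatorname{TV}(\bar xy)-\Big(1+\frac1c\Big)\sum_{e\notin B}|n_e|, \tag{11}$$

*where $\bar xy=(\bar x_iy_i)_i$.*

*Proof:* We have $c\le|y_i|\le1$. Thus $|g_i|\le\deg(i)/c$, which gives the bound on $\|g\|$.

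The conjugate of $y_i^{-1}$ is $y_i/|y_i|^2$. By (6), for any quaternions $q=(q_i)$,

$$\langle g,q\rangle=\sum_i\langle f_i,y_i^{-1}q_i\rangle=\sum_{e=(i,j)}\langle u_e,\ y_j^{-1}q_j-y_i^{-1}q_i\rangle .$$

For $q=y$, every term of the last sum vanishes. Putting $z_i=y_i^{-1}x_i$, we obtain

$$\langle g,x-y\rangle=\sum_{e=(i,j)}\langle u_e,z_j-z_i\rangle. \tag{12}$$

An outlier contributes at least $-|z_j-z_i|$, because $|u_e|\le1$.

For an inlier, $b_ex_i=x_j+n_ex_i$, and so

$$s_ex_i=z_j-z_i+y_j^{-1}n_ex_i .$$

The last term has length at most $|n_e|/c$. By (6), $\langle u_e,s_ex_i\rangle=|s_e|\operatorname{Re}x_i\ge c|s_e|$, also when $s_e=0$. Therefore

$$\langle u_e,z_j-z_i\rangle\ge c|s_e|-\frac{|n_e|}c\ge c|z_j-z_i|-\Big(1+\frac1c\Big)|n_e| .$$

Insert these bounds in (12) and apply (8). This gives (11) with $\operatorname{TV}(z)$ in place of $\operatorname{TV}(\bar xy)$. Finally, $\bar x_iy_i=z_i^{-1}$, and

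$$|z_j^{-1}-z_i^{-1}|=|z_j^{-1}(z_i-z_j)z_i^{-1}|=|y_i||y_j||z_j-z_i|\le|z_j-z_i| .$$

Thus $\operatorname{TV}(\bar xy)\le\operatorname{TV}(z)$, and (11) follows since $\gamma>0$. □

### 5.3 Average error of the iterates

This step is the standard estimate for projected updates; see for example [24]. Let $g^t$ be the direction at $y^t$. Since $K$ is convex and $x\in K^n$,

$$\|y^{t+1}-x\|^2\le\|y^t-x\|^2-2\eta\langle g^t,x-y^t\rangle+2\eta^2\Delta .$$

Also $|1-x_i|\le\rho/2$, so $\|y^0-x\|^2\le n\rho^2/4$. Summing over $t$ gives

$$\frac1T\sum_{t=0}^{T-1}\langle g^t,x-y^t\rangle\le\frac{n\rho^2}{8\eta T}+\eta\Delta=\rho\sqrt{\frac{n\Delta}{2T}} .$$

By lemmas 5.7 and 5.8,

$$\frac\gamma T\sum_{t=0}^{T-1}\operatorname{TV}(\bar xy^t)\le\frac{2(1+\sqrt2)\,\nu}{\pi-2\rho}+\rho\sqrt{\frac{n\Delta}{2T}} . \tag{13}$$

### 5.4 Error of the output

The function $y\mapsto\operatorname{TV}(\bar xy)$ is convex. Hence, with $w_i=\bar x_ia_i$, the right side of (13) also bounds $\gamma\operatorname{TV}(w)$.

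Since $a_i\in K$, we have $|w_i|\ge c$. On the set $\{|q|\ge c\}$, the map $q\mapsto q/|q|$ is Lipschitz with constant $1/c$. Moreover $[w_i]=\mathtt R_i^{-1}\widehat{\mathtt S}_i$. By (3) and (7),

$$\operatorname{Err}(\widehat{\mathtt S})\le\frac\pi c\operatorname{TV}(w)\le\pi\sqrt2\operatorname{TV}(w).$$

As $2\pi\sqrt2\,(1+\sqrt2)<22$, this proves (10), and with it Theorem 4.5. □

## 6 Remarks and Extensions

### 6.1 The radius $\pi/2$ is a computational barrier

Min-UnCut asks for a division of the vertices of a graph into two sides that leaves as few edges uncut as possible. Under the Unique Games Conjecture it is NP-hard to approximate within any constant factor [14]. A recent preprint [21] announces this without the conjecture. The following reduction uses neither result.

**Theorem 6.9.** *Suppose that, for some constant $A$, a polynomial-time algorithm guarantees $\operatorname{Err}(\widehat{\mathtt S})\le A\nu+1$ whenever $B=\emptyset$ and its initial estimate is within $\pi/2$ of the truth. Then Min-UnCut has a polynomial-time approximation with factor $A+2$.*

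*Proof:* We may assume that the graph is connected and not bipartite, so its optimum is $k\ge1$. Give every edge the measurement $\mathtt J=\operatorname{diag}(-1,-1,1)$, and take the identity as the initial estimate at every vertex. As the truth, take rotations about the third axis through $\pm\pi/2$, with signs given by an optimal cut. Then $\nu=\pi k$, so the output satisfies

$$C_1(\widehat{\mathtt S})\le\nu+\operatorname{Err}(\widehat{\mathtt S})\le(A+1)\pi k+1 .$$

Let $\mathbf v_i$ be the first row of $\widehat{\mathtt S}_i$. The angle between $-\mathbf v_i$ and $\mathbf v_j$ is at most $d(\mathtt J\widehat{\mathtt S}_i,\widehat{\mathtt S}_j)$. As in [9], a random plane through the origin therefore leaves at most $C_1(\widehat{\mathtt S})/\pi\le(A+2)k$ edges uncut on average. In $\mathbb R^3$ such planes induce only $O(n^2)$ cuts, and all of them can be tried. □

For each fixed $\rho<\pi/2$, Theorem 4.5 provides exactly such an algorithm.

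### 6.2 Errors in the initial estimate

Suppose that $d(\mathtt S_i,\mathtt R_i)\le\rho$ fails on a set of vertices that meets $m'$ edges. Redefine $\mathtt R_i$ to be $\mathtt S_i$ at those vertices. This changes each of $\nu$ and $\operatorname{Err}$ by at most $\pi m'$. Thus (10) remains true with an added term $O(m')$, whose constant depends only on $\rho$ and $\alpha$.

### 6.3 Computing the initial estimate

With fewer outliers, no initial estimate is needed.

**Theorem 6.10.** *There are an absolute constant $c_0>0$ and a polynomial-time algorithm with the following property. On any connected graph, if $B$ is $\alpha$-thin with $\alpha\le c_0/\sqrt{\log n}$ and $\nu\le\lambda/20$, it returns an estimate within $\pi/4$ of the truth. For any $\epsilon>0$, Algorithm 1 then attains $\operatorname{Err}\le32\nu+\epsilon$ in time polynomial in $m$ and $1/\epsilon$.*

The proof, in appendix A.4, uses a large semidefinite program and is of theoretical interest only. Under the encoding in Theorem 6.9, with the uncut edges as outliers, this problem contains Max-Cut on Bilu–Linial stable instances. The order $1/\sqrt{\log n}$ matches the best guarantee we know for that special case [18], [4].

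## 7 Conclusion

The radius $\pi/2$ that governs single rotation averaging also governs multiple rotation averaging, on every connected graph. From inside that radius, with exact inliers and up to $41\%$ adversarial outliers in each cut, a simple iteration finds the global $L_1$ minimum. With noise, it finds an estimate whose error is proportional to that noise, though not necessarily the exact minimizer.

The threshold $\alpha^*(\rho)$ is sharp for the absence of false local minima of the $L_1$ cost. We have not shown that it is sharp for all efficient algorithms, and the range $\alpha^*(\rho)\le\alpha<1/2$ remains open. We have not tested Algorithm 1 experimentally.

## Appendix A

### A.1 The global minimum: Proof of Theorem 3.2

For rotations $\mathtt P,\mathtt Q$, let $D(\mathtt P,\mathtt Q)$ be the mean angle between $\mathtt P\mathbf v$ and $\mathtt Q\mathbf v$, for $\mathbf v$ uniform on the unit sphere. It depends only on $\theta=d(\mathtt P,\mathtt Q)$:

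$$D(\theta)=\int_0^{\pi/2}2\arcsin\big(\sin\psi\,\sin(\theta/2)\big)\sin\psi\;d\psi .$$

For $0\le\sigma<1$, the function $t\mapsto\arcsin(\sigma\sin t)$ is concave on $[0,\pi/2]$. Indeed, its derivative is non-negative, and its square $\sigma^2(1-\sin^2t)/(1-\sigma^2\sin^2t)$ is non-increasing. So $D$ is concave on $[0,\pi]$. Since $D(0)=0$, $D'(0)=\pi/4$ and $D(\pi)=2$,

$$\frac2\pi\,\theta\le D(\theta)\le\frac\pi4\,\theta .$$

Put $\theta_e=d(\mathtt R_i^{-1}\mathtt S_i,\mathtt R_j^{-1}\mathtt S_j)$. Apply lemma 2.1 to the unit vectors $\mathtt R_i^{-1}\mathtt S_i\mathbf v$ and average over $\mathbf v$. This gives

$$\sum_{e\in B}D(\theta_e)\le\frac{\alpha}{1-\alpha}\sum_{e\notin B}D(\theta_e),\qquad\text{hence}\qquad\sum_{e\in B}\theta_e\le\kappa\sum_{e\notin B}\theta_e .$$

By the triangle inequality on each edge,

$$C_1(\mathtt S)-C_1(\mathtt R)\ge\sum_{e\notin B}\theta_e-\sum_{e\in B}\theta_e-2\nu\ge\frac{1-\kappa}{1+\kappa}\sum_{e\in E}\theta_e-2\nu .\qquad\square$$

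### A.2 Stationary points: Proof of Theorem 3.3

Let $\mathtt S$ be within $\rho$ of the truth, with positive error. Fix the gauge accordingly, and write $\mathtt R_i^{-1}\mathtt S_i=[z_i]$ with $|z_i|=1$ and $\operatorname{Re}z_i\ge c$. Increase $\rho$ slightly, keeping $\rho<\pi/2$ and $\gamma>0$. Then $\operatorname{Re}z_i\ge c$ holds throughout a neighbourhood of $\mathtt S$.

Move every $z_i$ along the vector field

$$\dot z=1-(\operatorname{Re}z)\,z=-z\operatorname{Im}z .$$

Such conformal fields on spheres are a classical test of stability [15], and are also used for consensus problems [19]. The term of $C_1$ belonging to $e=(i,j)$ is $d(\mathtt R_j^{-1}\mathtt R_e\mathtt R_i,[z_j\bar z_i])$.

*Outliers.* We have

$$\frac{d}{dt}(z_j\bar z_i)=-z_j(\operatorname{Im}z_j-\operatorname{Im}z_i)\,\bar z_i .$$

This has length at most $|z_j-z_i|$. By (7), the term grows at rate at most $2|z_j-z_i|$.

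*Inliers.* The term equals $2\phi$, where $\phi\le\rho<\pi/2$ is the angle between $z_i$ and $z_j$. If $\phi=0$, it stays zero. Otherwise

$$\frac d{dt}\cos\phi=(\operatorname{Re}z_i+\operatorname{Re}z_j)(1-\cos\phi),$$

so $\dot\phi\le-2c\tan(\phi/2)\le-c|z_j-z_i|$.

By (8), at every point of the neighbourhood where $C_1$ is differentiable, its derivative along the field is at most $-2\gamma\operatorname{TV}(z)$. The field and $\operatorname{TV}$ are continuous. The same bound therefore holds for every limit of gradients at $\mathtt S$, and for their convex hull. Since $\operatorname{TV}(z)>0$ at $\mathtt S$, this hull does not contain zero. □

### A.3 Sharpness: Proof of Theorem 3.4

*Part 1.* Choose integers $0<p<L$ with $\alpha^*(\rho)<p/L\le\alpha$, so that $p>(L-p)c$. Put $s=\sin(\rho/2)$. For $N\ge3$ and $h=2\pi/N$, define

$$z_l=c+s\,\mathbf n_l,\qquad\mathbf n_l=\mathbf i\cos lh+\mathbf j\sin lh,$$

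with indices modulo $N$. Then

$$\operatorname{Im}(\bar z_lz_{l+1})=cs\,(\mathbf n_{l+1}-\mathbf n_l)-s^2\sin h\;\mathbf k .$$

Let $\mathbf t_l$ be the unit vector in this direction. Its $\mathbf k$-component does not depend on $l$. Its component orthogonal to $\mathbf k$ has length

$$c_N=\frac{c}{\sqrt{c^2+s^2\cos^2(h/2)}},$$

which tends to $c$. Fix $N$ with $p>(L-p)c_N$.

Take cliques $V_0,\dots,V_{N-1}$ of size $M$, where $M-1>2L$ and $\alpha(M-1)\ge Np$. Join $V_l$ to $V_{l+1}$ by $L$ distinct edges, called links. The true rotations are all the identity. For each $l$, make $p$ of the links outliers, with measurement $[z_{l+1}\bar z_l]$. All other measurements are exact.

The outliers are $\alpha$-thin. A cut that splits a clique has at least $M-1$ edges and at most $Np$ outliers. In any other non-empty cut the fraction of outliers is $p/L$.

Let $\mathtt S_v=[z_l]$ for $v\in V_l$. This estimate is within $\rho$ of the truth and has positive error. Perturb it to $[z_l\exp\xi_v]$, with $\xi_v$ small and purely imaginary. Choose a vertex $v_l$ in each clique, and fix the gauge by $\xi_{v_0}=0$. Up to $O(\|\xi\|^2)$, half the change in cost is

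$$\sum_{\text{clique edges}}|\xi_w-\xi_v|+\sum_{\text{outlier links}}|\xi_w-\xi_v|+\sum_{\text{inlier links}}\langle\mathbf t_l,\xi_w-\xi_v\rangle, \tag{14}$$

where a link runs from $v\in V_l$ to $w\in V_{l+1}$.

Put $\omega_l=\max_{v\in V_l}|\xi_v-\xi_{v_l}|$ and $\delta_l=\xi_{v_{l+1}}-\xi_{v_l}$. The edges of $V_l$ contribute at least $(M-1)\omega_l$. Moving the ends of all links to the vertices $v_l$ changes (14) by at most $2L\sum_l\omega_l$. Since $\sum_l\delta_l=0$, the common $\mathbf k$-component of the $\mathbf t_l$ then cancels. So (14) is at least

$$(M-1-2L)\sum_l\omega_l+\big(p-(L-p)c_N\big)\sum_l|\delta_l| .$$

As $\xi_{v_0}=0$, this is at least a positive multiple of $\|\xi\|$. Thus $\mathtt S$ is a strict local minimum up to gauge.

*Part 2.* Let the true rotations on a triangle be the identity, and choose $\pi/2<\theta<\min(\rho,\pi)$. Let $\mathtt S$ consist of the rotations about one axis through $-\theta$, $0$ and $\theta$. The three distances are $\theta$, $\theta$ and $2\pi-2\theta$, all less than $\pi$. The three minimizing geodesics form a non-contractible loop of length $C_1(\mathtt S)=2\pi$. The loop remains non-contractible under small perturbations, and every non-contractible loop in $\mathrm{SO}(3)$ has length at least $2\pi$. □

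### A.4 Initialization: Proof of Theorem 6.10

A semimetric is of *negative type* if its square root is a Euclidean semimetric. Euclidean distances are themselves of negative type [7]. We use the following theorem of Chang, Naor and Ren [4].

- *For every semimetric $s$ of negative type on $n\ge2$ points, there is a non-negative combination $\tau$ of cut semimetrics with $s\le\tau\le D_ns$, where $1\le D_n=O(\sqrt{\log n})$.*

Choose $c_0$ so that $\alpha\le1/(4D_n)$. Lemma 2.1 then gives, for every such $s$ on $V$,

$$\sum_{(i,j)\in B}s(i,j)\le\frac14\sum_{(i,j)\in E}s(i,j). \tag{15}$$

We follow the stability argument of [18], with the two labels replaced by a net of rotations. For other semidefinite relaxations over compact groups, see [2]. All matrix norms below are Frobenius norms, so $\|\mathtt P-\mathtt Q\|=2\sqrt2\sin(d(\mathtt P,\mathtt Q)/2)$.

**Step 1. The program.** Let $\delta=1/(40m)$, and let $\Gamma$ be a $\delta$-net of $\mathrm{SO}(3)$ containing $\mathtt I$, of size $O(m^3)$. Consider the semimetrics $\sigma$ of negative type on $V\times\Gamma$ that satisfy $\sigma((i,\mathtt P),(i,\mathtt Q))\ge\|\mathtt P-\mathtt Q\|$ for all $i,\mathtt P,\mathtt Q$. Among these, minimize

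$$\sum_{e=(i,j)}\ \max_{\mathtt P,\mathtt Q\in\Gamma}\Big|\,\sigma((i,\mathtt P),(j,\mathtt Q))-\|\mathtt R_e\mathtt P-\mathtt Q\|\,\Big| .$$

This is a semidefinite program of polynomial size. Compute a feasible $\sigma$ whose value is within $m\delta$ of the optimum. Any small infeasibility left by the solver is removed by adding a small constant to all distances between distinct points. Output a rotation $\mathtt S_i\in\Gamma$ that minimizes $\sigma((1,\mathtt I),(i,\mathtt S_i))$.

**Step 2. Comparison with the truth.** Fix the gauge by $\mathtt R_1=\mathtt I$, and put $r_e=\|\mathtt R_e\mathtt R_i-\mathtt R_j\|$. The semimetric $\|\mathtt R_i^{-1}\mathtt P-\mathtt R_j^{-1}\mathtt Q\|$ is feasible, and has value at most $\sum_er_e$.

Choose $\mathtt P_i\in\Gamma$ within $\delta$ of $\mathtt R_i$, with $\mathtt P_1=\mathtt I$. Then $s(i,j)=\sigma((i,\mathtt P_i),(j,\mathtt P_j))$ is of negative type on $V$. Evaluating each maximum at $(\mathtt P_i,\mathtt P_j)$ gives

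$$\sum_{e=(i,j)}|s(i,j)-r_e|\le\sum_er_e+3m\delta .$$

Use $|s-r|\ge s-r$ on inliers and $|s-r|\ge r-s$ on outliers. Since $\sum_{e\notin B}r_e\le\sqrt2\,\nu$,

$$\sum_{(i,j)\notin B}s(i,j)-\sum_{(i,j)\in B}s(i,j)\le2\sqrt2\,\nu+3m\delta .$$

By (15), it follows that $\sum_{(i,j)\in E}s(i,j)\le4\sqrt2\,\nu+6m\delta$.

**Step 3. Accuracy.** Using $\lambda$ edge-disjoint paths, we get $s(1,i)\le(4\sqrt2\,\nu+6m\delta)/\lambda$. By the choice of $\mathtt S_i$ and the triangle inequality,

$$\|\mathtt S_i-\mathtt P_i\|\le\sigma((i,\mathtt S_i),(i,\mathtt P_i))\le2s(1,i).$$

Hence $\|\mathtt S_i-\mathtt R_i\|\le8\sqrt2/20+13/40<1$, which implies $d(\mathtt S_i,\mathtt R_i)<\pi/4$.

Finally, for $\rho=\pi/4$ and $\alpha\le1/4$ we have $\gamma>0.44$. The coefficient of $\nu$ in (10) is then less than $32$. □
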